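\documentclass[11pt]{article}

\usepackage{lmodern}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{xcolor}
\usepackage{fullpage}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\mat}[1]{\mathbf{#1}}
\DeclareMathOperator{\rank}{rank}
\definecolor{shade}{rgb}{0.93,0.93,0.93}
\newcommand{\shaded}[1]{\par\medskip\noindent
  \fcolorbox{black}{shade}{\parbox{0.975\textwidth}{#1}}\par\medskip}

\title{\bf Subzero completion of block diagonal matrices:\\
a short proof with an additive bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
We study how to write a nonnegative block diagonal matrix as the positive part of a real matrix of low rank. Saul, Huang, Bollweg, Soules, and Halikias proved that rank $3m$ suffices, for any number of blocks, if every block has at most $m$ rows or every block has at most $m$ columns. We prove their theorem in a few lines from one explicit formula, which also lowers the bound to $m+2$. The formula subtracts a quadratic penalty that vanishes on the diagonal blocks, and its rank is bounded by expanding a square. A geometric version of the argument gives the optimal bound, $\max(3,m+1)$. It also shows that when the blocks are strictly positive, and one of them has rank at least three, the lowest possible rank equals the largest rank of a single block.
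\end{abstract}

\section{Introduction}

Sparse matrices often have high rank. A block diagonal matrix is a typical case: each new block adds its own rank to the total, even as the fraction of nonzero elements shrinks. Much of this rank can disappear, however, if the matrix is nonnegative and its zeros may be replaced by negative numbers. One then seeks a low-rank matrix $\mat{L}$ that reproduces the given matrix $\mat{S}$ through the elementwise relation $\mat{S}=\max(0,\mat{L})$. Decompositions of this kind were proposed as a model of sparse data by Saul~\cite{saul2022}.

Recently Saul, Huang, Bollweg, Soules, and Halikias~\cite{saul2026} developed a large-scale algorithm for this model and analyzed several families of matrices exactly. Their constructions culminate in a theorem on block diagonal matrices~\cite[Proposition~6]{saul2026}. It states that if no block of $\mat{S}$ has more than $m_*$ rows or $n_*$ columns, then $\mat{L}$ can be chosen with
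\begin{equation}
\label{eq:old}
\rank(\mat{L})\ \leq\ 3\min(m_*,n_*),
\end{equation}
however many blocks there are. Their proof passes from a trigonometric embedding of the ring graph to the identity matrix, then to blocks of equal size by way of Kronecker and Hadamard products, and finally to blocks of unequal size.

This paper gives a direct proof. The earlier construction makes the unwanted elements nonpositive by \textit{multiplying} them by a mask of rank three, which is the source of the factor in eq.~\eqref{eq:old}. We instead \textit{subtract} a penalty from them. The resulting argument needs no preparatory lemma, covers all numbers and shapes of blocks at once, and yields a smaller rank.

Section~\ref{sec:main} contains the whole proof of eq.~\eqref{eq:old}. In section~\ref{sec:sharp}, which that proof does not use, we develop the same idea geometrically to obtain optimal bounds. We trace the origins of our techniques in section~\ref{sec:related} and close with two open questions in section~\ref{sec:discuss}.

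\section{Motivation and construction}
\label{sec:main}

We adopt the terminology of~\cite{saul2026} and add a symbol for the quantity to be minimized.

\shaded{\begin{definition}
A real matrix $\mat{L}$ is a \emph{subzero completion} of a nonnegative matrix $\mat{S}$ when $\mat{S}=\max(0,\mat{L})$ elementwise. We write $\rho(\mat{S})$ for the lowest rank of such a completion.
\end{definition}}

Throughout the paper, $\mat{S}$ denotes a block diagonal matrix
\begin{equation}
\label{eq:blocks}
\mat{S}=\operatorname{diag}(\mat{S}_1,\ldots,\mat{S}_k)
\end{equation}
with nonnegative blocks $\mat{S}_b$ of size $m_b\times n_b$, where $m_b,n_b\geq1$. We set $m_*=\max_b m_b$ and $n_*=\max_b n_b$.

\subsection{A quadratic penalty}

Suppose that we extend each column of each block by repeating it in all the other block rows. The resulting matrix has the correct diagonal blocks and at most $m_*$ distinct rows. Its only defect is that it may be positive in a block $(a,b)$ with $a\neq b$. We repair this defect by subtracting a multiple of $(a-b)^2$.

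\shaded{\begin{proposition}
\label{prop:main}
The matrix $\mat{S}$ in eq.~\eqref{eq:blocks} has a subzero completion $\mat{L}$ with
\[
\rank(\mat{L})\ \leq\ \min(m_*,n_*)+2\ \leq\ 3\min(m_*,n_*).
\]
\end{proposition}}

\begin{proof}
Transposing if necessary, assume that $m_*\leq n_*$. Let $\mu$ be the largest element of $\mat{S}$. For the $i$th row of block $a$ and the $j$th column of block $b$, set
\begin{equation}
\label{eq:L}
L_{(a,i),(b,j)}\ =\ (\mat{S}_b)_{ij}-\mu\,(a-b)^2,
\end{equation}
reading $(\mat{S}_b)_{ij}$ as zero if $i>m_b$. This element equals $(\mat{S}_b)_{ij}$ when $a=b$ and is at most zero when $a\neq b$, so $\mat{S}=\max(0,\mat{L})$. Expanding the square shows that each column of $\mat{L}$, as a function of the row $(a,i)$, is a function of $i\in\{1,\ldots,m_*\}$ plus a linear combination of $a$ and $a^2$. Such functions form a vector space of dimension at most $m_*+2$.
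\end{proof}

This establishes the theorem of~\cite{saul2026} in full. The factors of $\mat{L}$ are explicit as well. If $\vec{e}_i$ is the $i$th standard basis vector of $\mathbb{R}^{m_*}$, if $\vec{1}$ is the vector of ones, and if $\vec{s}_{bj}\in\mathbb{R}^{m_*}$ lists the numbers $(\mat{S}_b)_{ij}$ for $1\leq i\leq m_*$, then
\[
L_{(a,i),(b,j)}\ =\ \big(\vec{e}_i,\ a,\ a^2\big)\cdot\big(\vec{s}_{bj}-\mu b^2\vec{1},\ 2\mu b,\ -\mu\big).
\]

\subsection{Example: three blocks of unequal size}

The following instance of eq.~\eqref{eq:L} has $m_*=2$ and $\mu=2$:
\[
\mat{S}=\left[\begin{array}{rr|r|rr}
2&1&0&0&0\\ 1&2&0&0&0\\ \hline 0&0&2&0&0\\ \hline 0&0&0&1&2\\ 0&0&0&0&1
\end{array}\right],
\qquad
\mat{L}=\left[\begin{array}{rr|r|rr}
2&1&0&-7&-6\\ 1&2&-2&-8&-7\\ \hline 0&-1&2&-1&0\\ \hline -6&-7&0&1&2\\ -7&-6&-2&0&1
\end{array}\right].
\]
The matrix $\mat{S}$ is invertible, whereas the first two rows of $\mat{L}$ have the same difference as the last two. We could append any number of blocks with one or two rows, and the rank of the completion would never exceed four.

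\section{Geometric refinements}
\label{sec:sharp}

The penalty in eq.~\eqref{eq:L} is a squared distance between blocks that have been placed along a line. In this section we lower the rank further by placing that line inside the space that already represents the blocks. We then give examples that match the resulting bounds.

\subsection{Moving the blocks apart}

Translating all the vectors of one block leaves the distances within that block unchanged. The next lemma exploits this freedom at a cost of two dimensions, and the same two dimensions can carry two additional rank-one terms from every block.

\shaded{\begin{lemma}
\label{lem:translate}
Let $d\geq1$. Suppose that every block $\mat{S}_b$ has a subzero completion of the form
\[
\mat{R}_b+\vec{p}_b\vec{\beta}_b^\top+\vec{\alpha}_b\vec{q}_b^\top,
\]
where $\rank(\mat{R}_b)\leq d$, the vectors $\vec{p}_b,\vec{q}_b$ are strictly positive, and the vectors $\vec{\alpha}_b,\vec{\beta}_b$ are arbitrary (possibly zero). Then $\rho(\mat{S})\leq d+2$.
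\end{lemma}}

\begin{proof}
Scaling rows and columns by positive numbers preserves rank and commutes with $\max(0,\cdot)$. We may therefore assume that all the $\vec{p}_b$ and $\vec{q}_b$ are vectors of ones. Let $i$ and $j$ now index the rows and columns of the whole matrix $\mat{S}$. Factoring each $\mat{R}_b$ gives vectors $\vec{u}_i,\vec{v}_j\in\mathbb{R}^d$ such that the given completions have elements
\[
\vec{u}_i\cdot\vec{v}_j+\alpha_i+\beta_j\ =\ f_i+g_j-\tfrac12\|\vec{u}_i-\vec{v}_j\|^2,
\]
where $f_i=\alpha_i+\frac12\|\vec{u}_i\|^2$ and $g_j=\beta_j+\frac12\|\vec{v}_j\|^2$. Take $\vec{t}\in\mathbb{R}^d$. For row $i$ in block $a$ and column $j$ in block $b$, put
\[
\vec{x}_i=\vec{u}_i+a\vec{t},\qquad \vec{y}_j=\vec{v}_j+b\vec{t},\qquad
L_{ij}=f_i+g_j-\tfrac12\|\vec{x}_i-\vec{y}_j\|^2.
\]
If $a=b$, the translations cancel. If $a\neq b$, then $L_{ij}\to-\infty$ as $\|\vec{t}\|\to\infty$. Hence $\mat{S}=\max(0,\mat{L})$ when $\|\vec{t}\|$ is large enough. Since $L_{ij}$ is the sum of $\vec{x}_i\cdot\vec{y}_j$, a function of $i$, and a function of $j$, we have $\rank(\mat{L})\leq d+2$.
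\end{proof}

With this lemma we can replace the sizes of the blocks by their ranks, or even by the ranks of their own completions.

\shaded{\begin{proposition}
\label{prop:sharp}
Let $\mat{S}$ be the matrix in eq.~\eqref{eq:blocks}, and let $\rho_*=\max_b\rho(\mat{S}_b)$ and $r_*=\max_b\rank(\mat{S}_b)$. Then:
\begin{enumerate}
\item[(i)] $\rho_*\leq\rho(\mat{S})\leq\rho_*+2$;
\item[(ii)] $\rho(\mat{S})\leq\max(3,r_*+1)$;
\item[(iii)] $r_*\leq\rho(\mat{S})\leq\max(3,r_*)$ if every block is strictly positive.
\end{enumerate}
\end{proposition}}

\begin{proof}
We may assume that $\mat{S}\neq\mat{0}$. The lower bounds hold because a completion of $\mat{S}$ contains a completion of every block, and a strictly positive block has no completion but itself. The upper bound in (i) is Lemma~\ref{lem:translate} with $d=\rho_*$ and with all $\vec{\alpha}_b,\vec{\beta}_b$ equal to zero.

The other upper bounds use a step of Gaussian elimination. Let $\vec{p}$ lie in the column space of a matrix $\mat{T}$, with $p_1\neq0$, and let $\vec{\beta}^\top$ be the first row of $\mat{T}$ divided by $p_1$. Then
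\begin{equation}
\label{eq:elim}
\rank\big(\mat{T}-\vec{p}\vec{\beta}^\top\big)\ \leq\ \rank(\mat{T})-1.
\end{equation}
Indeed, the new columns lie in the column space of $\mat{T}$, but their first coordinates vanish, so their span omits $\vec{p}$.

For (ii), discard the zero rows and columns of $\mat{S}$; they can be restored as zeros in any completion without changing its rank. For each remaining block $\mat{T}$, the vector $\vec{p}=\mat{T}\vec{1}$ is strictly positive. By eq.~\eqref{eq:elim}, the lemma applies with $d=\max(1,r_*-1)$ and all $\vec{\alpha}_b$ equal to zero.

For (iii), we apply the lemma with $d=\max(1,r_*-2)$. A block of rank one already has the required form. Any other block $\mat{T}$ has a row $i$ that is not proportional to its first row. Choose a column $j$ at which the ratio $T_{ij}/T_{1j}$ attains its minimum $\gamma$, and a column $\ell$ at which this ratio is larger. For small $\varepsilon>0$, the vector $\vec{p}=\mat{T}(\vec{e}_j-\varepsilon\vec{e}_\ell)$ is strictly positive, and
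\[
p_i-\gamma p_1=-\varepsilon\,(T_{i\ell}-\gamma T_{1\ell})<0.
\]
Let $\vec{q}^\top$ be row $i$ of the matrix $\mat{T}-\vec{p}\vec{\beta}^\top$ in eq.~\eqref{eq:elim}. It is strictly positive, since for every column $h$,
\[
q_h=T_{ih}-(p_i/p_1)\,T_{1h}\ >\ T_{ih}-\gamma T_{1h}\ \geq\ 0.
\]
A second use of eq.~\eqref{eq:elim}, with the vector $\vec{q}$ and the transpose of $\mat{T}-\vec{p}\vec{\beta}^\top$, gives a vector $\vec{\alpha}$ such that $\rank(\mat{T}-\vec{p}\vec{\beta}^\top-\vec{\alpha}\vec{q}^\top)\leq\rank(\mat{T})-2\leq d$, as required.
\end{proof}

For strictly positive blocks of equal size and full rank, it was observed in~\cite{saul2026} that eq.~\eqref{eq:old} is optimal up to a constant factor. Part (iii) determines the answer exactly whenever $r_*\geq3$: the whole matrix can be completed with rank $r_*$, and with no less.

\subsection{Counterexamples: limits to further improvement}

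Let $m=\min(m_*,n_*)$. Since $r_*\leq m$, Proposition~\ref{prop:sharp}(ii) gives $\rho(\mat{S})\leq\max(3,m+1)$. The next result shows that this bound is attained for every $m$. Its first part also shows that the constant 2 in Proposition~\ref{prop:sharp}(i) cannot be reduced in general.

\shaded{\begin{proposition}
\label{prop:lower}
(i) If $k\geq5$, then the identity matrix satisfies $\rho(\mat{I}_k)=3$.
(ii) Let $m\geq2$, and let the columns of $\mat{T}$ be all the nonzero vectors in $\{0,1,2\}^m$. If $\mat{S}$ has $k\geq3$ diagonal blocks, each equal to $\mat{T}$, then $\rho(\mat{S})=m+1$.
\end{proposition}}

\begin{proof}
Only the lower bounds remain to be shown. For (i), suppose that $\mat{I}_k$ has a completion $L_{ij}=\vec{u}_i\cdot\vec{v}_j$ with vectors in the plane. The $\vec{u}_i$ are nonzero, and in cyclic order the $k$ angles between neighbors sum to $2\pi$. Some two consecutive angles thus sum to at most $4\pi/k<\pi$. The vector $\vec{u}_i$ that they share is then a nonnegative combination of its two neighbors. Taking inner products with $\vec{v}_i$ gives $L_{ii}\leq0$, a contradiction.

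For (ii), suppose that $\mat{S}$ has a completion $\mat{L}$ of rank at most $m$, and let $\mat{L}^{(a)}$ consist of the $m$ rows of $\mat{L}$ that pass through block $a$. Up to the order of its columns, $\mat{L}^{(a)}$ contains the positive invertible matrix $\mat{I}_m+\vec{1}\vec{1}^\top$, so its rows are a basis for the row space of $\mat{L}$. Hence $\mat{L}^{(a)}=\mat{C}_{ab}\mat{L}^{(b)}$ for unique invertible matrices $\mat{C}_{ab}$.

We claim that $\mat{C}_{ab}$ has no positive element when $a\neq b$. If a row $\vec{z}^\top$ of $\mat{C}_{ab}$ had one, we could select the column of block $b$ that is the indicator vector of $\{i:z_i>0\}$. In this column, $\mat{L}^{(b)}$ equals one where $z_i>0$ and is nonpositive where $z_i\leq0$. Its inner product with $\vec{z}$ would be a positive element of $\mat{L}$ outside the diagonal blocks, which proves the claim. It follows that $\mat{C}_{13}=\mat{C}_{12}\mat{C}_{23}$ is both nonpositive and nonnegative. It is therefore zero, contradicting its invertibility.
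\end{proof}

\section{Related work}
\label{sec:related}

The theorem reproved here is due to Saul \textit{et al}~\cite{saul2026}, and our construction keeps two of their devices: repeating the blocks in every block row, and filling out short blocks with zeros. Their proof then takes an elementwise product with a rank-three completion of the identity, derived from the ring graph. Rank-three representations of the identity have a longer history~\cite{delsarte1989,alon2016,saul2022}, and one can shorten their proof by substituting the familiar matrix with elements $1-(a-b)^2$. That substitution removes the trigonometry, but it leaves the bound on the rank of an elementwise product, and with it the factor of three. Eq.~\eqref{eq:L} removes the product itself.

Quadratic penalties are known from the study of sign rank, where only the signs of the elements must be reproduced. Hatami \textit{et al}~\cite{hatami2022} bounded the sign rank of matrices computed with few equality queries, and G\"o\"os \textit{et al}~\cite[Lemma~2.3]{goos2025} generalized their argument. It adds a large multiple of a squared term that vanishes on a prescribed set of elements, and eq.~\eqref{eq:L} uses the same device. Chanpuriya \textit{et al}~\cite{chanpuriya2020} represented a disjoint union of cliques by placing clusters far apart on a line, subtracting squared distances from a constant, and clipping the result to $[0,1]$. Their rank-three construction is the closest precedent we know for Lemma~\ref{lem:translate}. Our contribution is to show that these ideas reproduce arbitrary blocks exactly while adding at most two to the rank, and to derive the sharp bounds of section~\ref{sec:sharp}.

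Two classical facts also appear, with their short proofs, in section~\ref{sec:sharp}. Squared distances in $\mathbb{R}^d$ form a matrix of rank at most $d+2$~\cite{gower1985}, and eq.~\eqref{eq:elim} is a case of Wedderburn's rank reduction formula~\cite{chu1995}.

\section{Discussion}
\label{sec:discuss}

We have shown that the block diagonal theorem of~\cite{saul2026} follows from a single formula, and that its bound of $3m$ can be replaced by the optimal value $\max(3,m+1)$. More generally, the lowest rank of a subzero completion is determined, to within two, by the most demanding block.

Two questions remain. The blocks in Proposition~\ref{prop:lower}(ii) have many more columns than rows, and we have not determined whether square blocks of size $m\geq3$ can also require rank $m+1$. In addition, the elements in eq.~\eqref{eq:L} are bounded in magnitude by $\mu k^2$, but we have given no such bound for the completions in section~\ref{sec:sharp}. For numerical work it would be useful to know how large the negative elements must become when the rank is as low as possible.

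\end{document}
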